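# Simultaneous Asymptotic Normality for All Linear Combinations of Many High-Dimensional Mean Vectors Under a Kurtosis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the bias-corrected squared error of a linear combination of $k$ sample means in dimension $p$. Aoshima and Yata (2015) proved its asymptotic normality for fixed $k$ and one fixed combination, under a factor model. We show that the statistics of all combinations are uniformly close to one Gaussian process, and we let $k$ grow. The populations need only have one-dimensional projections of bounded kurtosis. Their covariance matrices may differ provided that, if $k$ is unbounded, no two become orthogonal in the Frobenius inner product. Let $n$ be the smallest sample size and $\rho$ the largest ratio of the spectral norm to the Frobenius norm of a covariance matrix. The approximation holds if $k\rho\to0$ and $k^2\log^3(ek)/n\to0$. For linear transforms of independent variables, the second condition weakens to $k^2\rho^2\log^3(ek)/n\to0$. The first condition is necessary when $\rho$ is of order $p^{-1/2}$, and the second is optimal over our class of populations up to a power of $\log k$. When also $k\log(ek)=o(n)$, we obtain simultaneous confidence regions with estimated variances.

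## 1 Introduction

High-dimensional studies often compare many groups, each with far fewer observations than variables, and the comparison of interest is often chosen after the data have been seen. A limit theorem for one prespecified comparison does not cover this situation.

Consider $k$ independent $p$-variate populations with mean vectors $\mu_i$ and covariance matrices $\Sigma_i\ne O$. From the $i$th we observe i.i.d. vectors $x_{is}$, $s=1,\dots,n_i$, with sample mean $\bar x_i$ and unbiased sample covariance matrix $S_i$. Let $n=\min_in_i\ge2$. For $b\in\mathbb R^k\setminus\{0\}$, put
$$\mu(b)=\sum_ib_i\mu_i,\qquad T(b)=\sum_ib_i\bar x_i,\qquad \widehat\Sigma(b)=\sum_ib_i^2\operatorname{tr}(S_i)/n_i .$$
The quantity $Q(b)=\|T(b)-\mu(b)\|^2-\widehat\Sigma(b)$ has mean zero and variance
$$K(b)=2\sum_i\frac{b_i^4\operatorname{tr}(\Sigma_i^2)}{n_i(n_i-1)}+4\sum_{i<j}\frac{b_i^2b_j^2\operatorname{tr}(\Sigma_i\Sigma_j)}{n_in_j}.\tag{1}$$
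We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let
$$A_i=\Sigma_i/\|\Sigma_i\|_F,\qquad \rho=\max_i\|A_i\|.$$
Limits are taken as $p\to\infty$, and $k$, the $n_i$ and the populations may depend on $p$.

Following the two-sample work of Bai and Saranadasa (1996) and Chen and Qin (2010), Aoshima and Yata (2015) used two assumptions, whose labels we keep.

**(A-v)** $x_{is}=\Gamma_iw_{is}+\mu_i$, where $w_{is}$ has mean zero and identity covariance matrix. Its coordinates $w_1,w_2,\dots$ have uniformly bounded fourth moments, and $E(w_q^2w_r^2)=1$ and $E(w_qw_rw_tw_u)=0$ for $q\ne r,t,u$.

**(A-vi)** $\rho\to0$.

**Theorem 1** (Aoshima and Yata 2015, Theorem 4) *Fix $k$ and $b$. Under* (A-v) *and* (A-vi)*, $Q(b)/K(b)^{1/2}\Rightarrow N(0,1)$ as $p,n\to\infty$.*

Later work on a single combination has relaxed both assumptions. Aoshima and Yata (2018) treated strongly spiked eigenvalues. Xu et al. (2014) obtained a one-sample invariance principle under moments of order slightly above two. For two i.i.d. samples, the following holds without a factor model or an eigenvalue condition.

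**Theorem 2** (Wang and Xu 2022) *Let $k=2$, $b=(1,-1)^T$ and $n\to\infty$. Suppose that $E[\{(x_{i1}-\mu_i)^TB(x_{i1}-\mu_i)\}^2]\le M\operatorname{tr}(B\Sigma_i)^2$ for a fixed $M$ and all positive semidefinite $B$. Then $Q(b)/K(b)^{1/2}$ has the same subsequential limit laws as the standardized squared norm of an $N_p(0,\Sigma_1/n_1+\Sigma_2/n_2)$ vector.*

Simultaneous inference is available for maxima over finite families of comparisons (Lin et al. 2023; Decker et al. 2025). To treat every $b$, as Scheffé (1953) did for scalar means, one must approximate a whole $k\times k$ Gram matrix. A representative result on that problem is the following.

**Theorem 3** (Fang and Koike 2022, Theorem A.1) *Let $y_1,\dots,y_k\in\mathbb R^p$ have i.i.d. standardized entries with a finite sixth moment. The Euclidean Wasserstein distance between $(y_i^Ty_j/\sqrt p)_{i<j}$ and a standard normal vector is $O\{(k^3/p)^{1/2}\vee(k^3/p)^{2/3}\}$.*

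The condition $k^3=o(p)$ also appears in Bubeck and Ganguly (2018), Mikulincer (2020) and Nourdin and Zheng (2022). For normal entries it is the threshold in total variation (Jiang and Li 2015; Bubeck et al. 2016). Uniformity in $b$, however, calls only for closeness in the spectral norm. We show that in this norm the cubic condition can be replaced by a quadratic one. This remains so with dependent coordinates, unequal covariance matrices and only four moments, under the conditions of Section 2.

In Section 2, we give a Gaussian approximation that is uniform in $b$ and contains Theorem 1. In Section 3, we prove lower bounds for both of its growth conditions. In Section 4, we estimate $K(b)$ uniformly. In Section 5, we construct simultaneous confidence regions. The proofs are in the Appendix.

## 2 Simultaneous asymptotic normality under a kurtosis condition

We use the following assumptions, in which $M\ge3$ and $v\in(0,1]$ are fixed constants.

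**(C-i)** $x_{is}-\mu_i=\sum_{h=1}^{r_i}z_{ish}$, where all the $z_{ish}$ are independent and centered, with laws not depending on $s$. Each has a covariance matrix of rank at most $m$, and
$$E(u^Tz_{ish})^4\le M\{E(u^Tz_{ish})^2\}^2\quad\text{for all }u\in\mathbb R^p .$$

**(C-ii)** $\operatorname{tr}(A_iA_j)\ge v$ for all $i,j$.

The basic case of (C-i) is $r_i=1$ and $m=p$. It only bounds the kurtosis of projections of $x_{is}$, and by Minkowski's inequality it is equivalent to the moment condition of Theorem 2. Expanding the fourth power shows that (A-v) implies it. It also covers multivariate $t$ distributions with a fixed number $\nu>4$ of degrees of freedom.

A smaller $m$ records additional independence. For example, $m=1$ when the coordinates of $w_{is}$ in (A-v) are independent. Condition (C-ii) holds if the $\Sigma_i$ are proportional or have uniformly bounded condition numbers. They need not commute.

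Put
$$\theta=n^{-1/2}\min(1,m^{1/2}\rho),\qquad L=\log(e/\theta).$$
Let $Z_{ij}=Z_{ji}$, $i\le j$, be independent centered normal variables with
$$\operatorname{Var}(Z_{ii})=\frac{2\operatorname{tr}(\Sigma_i^2)}{n_i(n_i-1)},\qquad \operatorname{Var}(Z_{ij})=\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_in_j}\quad(i<j).$$
The process $Z(b)=\sum_{i,j}b_ib_jZ_{ij}$ has the same covariance function as $Q(b)$. In particular, $Z(b)/K(b)^{1/2}$ is exactly $N(0,1)$. A *coupling* is a construction of $(Z_{ij})$ on an extension of the probability space of the data. Its error is
$$\mathcal D=\sup_{b\ne0}\frac{|Q(b)-Z(b)|}{K(b)^{1/2}} .$$

**Theorem 4** *Assume* (C-i) *and* (C-ii)*. If $k\rho\le1$ and $k\theta L^{3/2}\le1$, there is a coupling such that*
$$E(\mathcal D)\le C\{k\rho+(k\theta L^{3/2})^{1/2}\},\tag{2}$$
*where $C$ depends only on $M$ and $v$.*

**Corollary 1** *Assume* (C-i)*, and assume either* (C-ii) *or that $k$ is bounded. If*
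$$k\rho\to0\quad\text{and}\quad k^2\theta^2\log^3(ek)\to0,\tag{3}$$
*there are couplings with $E(\mathcal D)\to0$.*

For fixed $k$, condition (3) follows from (A-vi) and $n\to\infty$. Thus Corollary 1 contains Theorem 1, with a weaker distributional assumption and a conclusion that is uniform in $b$. No balance among the $n_i$ is needed.

*Remark 1* In the basic case, the second condition in (3) is $k^2\log^3(ek)=o(n)$. When $m$ is bounded, $k\rho\log^{3/2}(ek)\to0$ suffices for all sample sizes $n_i\ge2$. For one and two samples of bounded size, see Li (2023).

## 3 Optimality of the growth conditions

Let $\bar A=k^{-1}\sum_iA_i$ and $\tau=\operatorname{tr}(\bar A^3)$. The first lower bound applies to all populations satisfying (C-i), including normal ones.

**Theorem 5** *Assume* (C-i)*, $k\to\infty$ and $k\tau/(k^{-1/2}+\rho)\to\infty$. Then $P(\mathcal D\ge k\tau/25)\to1$ for every sequence of couplings.*

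**Corollary 2** *Assume* (C-i)*,* (C-ii) *and* (A-vi)*.*

(i) *If there are couplings with $\mathcal D=o_p(1)$, then $k^2=o(p)$.*

(ii) *Suppose also that $\rho=O(p^{-1/2})$, and that either $m\log^3(ek)=O(n)$ or $k^2\log^3(ek)=o(n)$. Then such couplings exist if and only if $k^2=o(p)$.*

The second lower bound concerns the sample sizes.

**Theorem 6** *Let $n_i=n$ for all $i$, let $m$ divide $p$, and let $\theta^2=m/(np)$. Suppose that $k\to\infty$, $k=O(p)$ and $k^2\theta^2/\log k\to\infty$. There are populations with $\Sigma_i=I_p$, satisfying* (C-i) *with this $m$ and $M=6$, such that for every sequence of couplings*
$$\liminf P\{\mathcal D\ge\min(k\theta,\sqrt k)/11\}>0 .$$

Taking $m=p$, we see that the condition $k^2\log^3(ek)=o(n)$ cannot be relaxed beyond $k^2=O(n\log k)$, however large $p$ is.

*Remark 2* A power of $\log k$ separates (3) from Theorem 6, and we do not claim that the exponent $1/2$ in (2) is optimal. Theorem 6 concerns the class (C-i). It does not determine the best condition on $n$ within the smaller class (A-v).

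## 4 Estimation of $\operatorname{tr}(\Sigma_i\Sigma_j)$

Since many traces must be estimated under four moments, we use medians of means. Blanchard et al. (2024) apply this standard device to related quantities. For $i\le j$, consider
$$\tfrac14\{(x_{i,4t-3}-x_{i,4t-2})^T(x_{j,4t-1}-x_{j,4t})\}^2,\qquad t=1,\dots,\lfloor n/4\rfloor .\tag{4}$$
Divide these variables into $\lceil2\log(ek)\rceil$ batches of equal size, discarding any remainder. Let $\widehat{\operatorname{tr}}_{ij}$ be a median of the batch means. Define $\widehat K(b)$ by substituting these estimates in (1).

**Corollary 3** *Assume the conditions of Corollary 1 and $k\log(ek)=o(n)$. For the couplings of Corollary 1,*
$$\sup_{b\ne0}\left|\frac{Q(b)}{\widehat K(b)^{1/2}}-\frac{Z(b)}{K(b)^{1/2}}\right|=o_p(1).$$

In the basic case of (C-i), the extra condition on $n$ already follows from (3).

## 5 Application to simultaneous confidence regions

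Let $\mathcal B\subset\mathbb R^k\setminus\{0\}$ be nonempty and nonrandom, for example the set of all contrasts. Given the data, generate $\widehat Z(b)$ like $Z(b)$, but with the estimated traces. For fixed $\alpha\in(0,1)$, let $\hat q_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_{b\in\mathcal B}|\widehat Z(b)|/\widehat K(b)^{1/2}$. Define
$$\mathcal R_x(b)=\Big\{y\in\mathbb R^p:\ \big|\,\|T(b)-y\|^2-\widehat\Sigma(b)\big|\le(\hat q_\alpha+x)\widehat K(b)^{1/2}\Big\}.$$
These regions have the shape of those in Aoshima and Yata (2015, Section 4.1).

**Corollary 4** *Under the conditions of Corollary 3, for every fixed $x>0$,*
$$\liminf P\{\mu(b)\in\mathcal R_x(b)\text{ for all }b\in\mathcal B\}\ge1-\alpha,$$
$$\limsup P\{\mu(b)\in\mathcal R_{-x}(b)\text{ for all }b\in\mathcal B\}\le1-\alpha .$$

Hence $\mathcal R_x(\hat b)$ has asymptotic coverage at least $1-\alpha$ for any $\hat b\in\mathcal B$ selected from the data.

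## Appendix

Throughout, $C$ denotes constants depending only on $M$ and, where (C-ii) is assumed, on $v$. We write $\preceq$ for the positive semidefinite order.

The proof of Theorem 4 combines Gaussian interpolation with exchangeable pairs, as in Bonis (2020) and Fang and Koike (2023). In place of their Hermite expansions, we weight the pairs by the acceptance function of Barker (1965). We use the following known facts.

**(F1)** (Pisier 1986, Theorem 2.2) Let $f$ be a continuously differentiable Lipschitz map from a Euclidean space to a finite-dimensional normed space. For independent standard normal vectors $G,G'$,
$$E\|f(G)-Ef(G)\|\le(\pi/2)E\|\nabla f(G)G'\|.$$

**(F2)** (Tropp 2012, Theorem 1.6) Let $Y_l$ be independent centered $d\times d$ matrices with $\|Y_l\|\le R$. If $\|\sum EY_lY_l^T\|$ and $\|\sum EY_l^TY_l\|$ are at most $s^2$, then
$$P\Big(\Big\|\sum Y_l\Big\|\ge x\Big)\le2d\exp\{-x^2/(2s^2+2Rx/3)\}.$$

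**(F3)** (Tropp 2016) For independent positive semidefinite $d\times d$ matrices $Y_l$,
$$E\Big\|\sum Y_l\Big\|\le2\Big\|\sum EY_l\Big\|+C\log(ed)\,E\max_l\|Y_l\|.$$

We also use the usual decoupling identity. If $O$ has zero diagonal and $I$ is a uniformly random set of indices, then $O=4E_I(P_IOP_{I^c})$, where $P_I$ is the coordinate projection. Hence
$$\|O\|^2\le16E_I\|P_IOP_{I^c}\|^2.\tag{5}$$

### A.1 Notation and preliminary lemmas

Call $a=(i,s,h)$ a *site*, and write $a\in i$ if it belongs to group $i$. Put
$$\xi_a=z_{ish}/(n_i\|\Sigma_i\|_F)^{1/2},\qquad \Omega_a=\operatorname{Cov}(\xi_a),\qquad X_i=\sum_{a\in i}\xi_a .$$
The $\Omega_a$ of one observation in group $i$ sum to $A_i/n_i$. Thus $\operatorname{tr}(\Omega_aA_j)$ is at most $1/n$, and also at most $\rho\operatorname{tr}(\Omega_a)\le m\rho^2/n$. Therefore
$$\operatorname{tr}(\Omega_aA_j)\le\theta^2,\qquad \sum_{a\in i}\operatorname{tr}(\Omega_aA_j)\le1.\tag{6}$$

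Let $\kappa_i=n_i/(n_i-1)$. For $a\in i$ and $a'\in j$, define the $k\times k$ matrix
$$\Pi_{aa'}=\begin{cases}e_ie_j^T+e_je_i^T&\text{if }i\ne j,\\ 2\kappa_ie_ie_i^T&\text{if }a,a'\text{ belong to different observations of group }i,\\ O&\text{if they belong to the same observation.}\end{cases}$$
For arrays $\alpha=(\alpha_a)$ and $\beta=(\beta_a)$ in $\mathbb R^p$, put
$$W(\alpha,\beta)=\tfrac12\sum_{a,a'}(\alpha_a^T\beta_{a'})\Pi_{aa'},\qquad W=W(\xi,\xi).$$
Then $W_{ij}=X_i^TX_j$ for $i\ne j$. The entries $W_{ij}$, $i\le j$, are centered and uncorrelated. Their variances are $s_{ij}^2=\operatorname{tr}(A_iA_j)$ for $i\ne j$ and $s_{ii}^2=2\kappa_i$.

With $c_i=b_i(\|\Sigma_i\|_F/n_i)^{1/2}$, we have $Q(b)=c^TWc$ and $Z(b)=c^TGc$. Here $G$ is symmetric with independent $N(0,s_{ij}^2)$ entries on and above the diagonal. From (1), $2\max(v,1/k)\|c\|^4\le K(b)\le4\|c\|^4$, where we take $v=0$ if (C-ii) is not assumed. Thus
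$$\tfrac12\|W-G\|\le\mathcal D\le\{2\max(v,1/k)\}^{-1/2}\|W-G\|.\tag{7}$$

Call an array $\alpha$ *admissible* if each $\alpha_a$ is a centered function of $\xi_a$ and $E(\alpha_a^TB\alpha_a)^2\le C\operatorname{tr}(B\Omega_a)^2$ for all $B\succeq O$. This implies $\operatorname{Cov}(\alpha_a)\preceq C\Omega_a$. By (C-i), the spectral decomposition of $B$ and Minkowski's inequality, $\xi$ is admissible.

**Lemma 1** *Let $\alpha,\beta$ be admissible, let $B\succeq O$, and let the nonrandom weights $\omega$ be bounded by $C$.*

(i) *We have*
$$\operatorname{Var}\Big(\sum_{a\in j,\,a'\in l}\omega_{aa'}\alpha_a^TB\beta_{a'}\Big)\le C\operatorname{tr}(BA_jBA_l)+C1\{j=l\}\sum_{a\in j}\operatorname{tr}(B\Omega_a)^2 .$$
*If both arrays have covariance matrices $\preceq C\gamma\Omega_a$, the first term may be multiplied by $\gamma^2$.*

(ii) *For $u=\sum_{a\in j}\omega_a\alpha_a$, we have $E(u^TBu)^2\le C\operatorname{tr}(BA_j)^2$.*

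(iii) *If also $u'=\sum_{a\in l}\omega_a\beta_a$ with $l\ne j$, then $E(u^TBu')^4\le C\operatorname{tr}(BA_jBA_l)^2$.*

*Proof* Terms belonging to different sets $\{a,a'\}$ are uncorrelated. A term has second moment at most $C\operatorname{tr}\{B\operatorname{Cov}(\alpha_a)B\operatorname{Cov}(\beta_{a'})\}$ if $a\ne a'$. If $a=a'$, Schwarz's inequality gives the bound $C\operatorname{tr}(B\Omega_a)^2$. This proves (i). Adding the squared mean gives (ii). For (iii), apply (ii) to $u$ given $u'$, and then to $u'$. □

For $O\preceq B\preceq2A_i$, and for $B=\bar A$, we shall use
$$\operatorname{tr}(BA_jBA_l)\le4\rho^2,\qquad \sum_{a\in j}\operatorname{tr}(B\Omega_a)^2\le4\theta^2.\tag{8}$$

The next lemma is a version of the barrier argument of Batson et al. (2012) and Srivastava and Vershynin (2013).

**Lemma 2** *Let $y_1,\dots,y_N\in\mathbb R^d$ be independent. Suppose that $Ey_ly_l^T\preceq sI_d$ and $\operatorname{Var}(y_l^TBy_l)\le M's^2\operatorname{tr}(B^2)$ for all $B\succeq O$. Then*
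$$E\Big\|\sum_ly_ly_l^T\Big\|\le s\{4d+(4+48M')N\}.$$

*Proof* Take $s=1$. Suppose that a partial sum $S$ and a number $u$ satisfy $\|S\|<u$ and $\operatorname{tr}(uI_d-S)^{-1}\le1/4$. This holds initially with $S=O$ and $u=4d$.

Let $y$ be the next vector and $R_t=\{(u+t)I_d-S\}^{-1}$. Call $t\in\{4,8,16,\dots\}$ good if
$$y^TR_ty\le1/2\quad\text{and}\quad y^TR_t^2y\le(t/2)\operatorname{tr}(R_t^2).$$
All large $t$ are good. For a good $t$, we have $\|S+yy^T\|<u+t$, and the Sherman–Morrison formula gives
$$\operatorname{tr}\{(u+t)I_d-S-yy^T\}^{-1}=\operatorname{tr}R_t+\frac{y^TR_t^2y}{1-y^TR_ty}\le\operatorname{tr}R_t+t\operatorname{tr}(R_t^2)\le\operatorname{tr}R_0 .$$
So we may replace $u$ by $u+t_*$, where $t_*$ is the least good $t$.

Given the past, Chebyshev's inequality bounds the probability that $t$ is not good by $16M'\{\operatorname{tr}(R_t^2)+t^{-2}\}$. For $r>0$, the sum of $tr^2/(1+tr)^2$ over dyadic $t$ is at most $4r$. Applying this to the eigenvalues of $R_0$ gives $\sum_tt\operatorname{tr}(R_t^2)\le1$. Hence
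$$E(t_*)\le4+\sum_t2t\,P(t\text{ is not good})\le4+48M'.$$
Summing over the $N$ steps proves the lemma. □

The following bound can also be obtained from the chaining estimates of Krahmer et al. (2014). We give a direct proof.

**Lemma 3** *If $Y$ has independent columns $y_i\sim N(0,B_i)$, $i=1,\dots,k$, then*
$$E\|Y\|^2\le C\Big\{\sum_i\|B_i\|+\max_i\operatorname{tr}(B_i)\Big\}.$$

*Proof* First let $Y'$ have $d$ such columns, with $\|B_i\|\le s^2$ and $\operatorname{tr}(B_i)\le F^2$. A $1/2$-net of the unit sphere and Gaussian concentration give $P(\|Y'\|>2F+2sx)\le5^de^{-x^2/2}$. Hence
$$E(\|Y'\|-2F)_+^2\le Cds^2.\tag{9}$$

Order the $\|B_i\|$ decreasingly. Let $Y_r$ consist of the columns with $2^r\le i<2^{r+1}$, and put $\lambda_r=2^r\|B_{2^r}\|$. Then $\sum_r\lambda_r\le2\sum_i\|B_i\|$. By (9),
$$E\max_r\|Y_r\|^2\le C\Big\{\max_i\operatorname{tr}(B_i)+\sum_r\lambda_r\Big\}.$$

Let $P_r$ project onto the span of $\{y_i:i<2^r\}$. Given those columns, each column of $P_rY_r$ has a covariance matrix of trace at most $\lambda_r$. So (9) yields $E\|P_rY_r\|^2\le C\lambda_r$. The matrices $Y_r-P_rY_r$ have mutually orthogonal ranges. Therefore
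$$\|Y\|\le\max_r\|Y_r\|+\Big(\sum_r\|P_rY_r\|^2\Big)^{1/2},$$
and the result follows. □

### A.2 Truncated exchangeable pairs

In this subsection, assume the conditions of Theorem 4. Put
$$\varepsilon=k\theta,\qquad \delta=\sqrt k\,\theta .$$
Then $\varepsilon L^{3/2}\le1$ and $L\ge\log(ek)$.

Let $\mathcal H$ be the space of symmetric $k\times k$ matrices, with inner product $\langle B,B'\rangle=\sum_{i\le j}B_{ij}B'_{ij}/s_{ij}^2$ and norm $|\cdot|$. Then $\|B\|\le2|B|$, $G$ is standard normal in $\mathcal H$, and $W$ has identity covariance operator. We write $x\otimes y$ for the map $z\mapsto\langle y,z\rangle x$.

Let $\mathcal H_i$ consist of the matrices supported on row and column $i$. We identify it with $\mathbb R^k$ through the coordinates $B_{ij}/s_{ij}$. For a family $J=(J_i)$ of operators on the spaces $\mathcal H_i$, define the norm
$$N(J)=\Big(\sum_i\|J_i\|^2\Big)^{1/2}+\max_i\|J_i\|_F .$$
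It satisfies
$$\max_i\|J_i\|\le N(J)\le2\min\Big\{\sqrt k\max_i\|J_i\|,\ \Big(\sum_i\|J_i\|_F^2\Big)^{1/2}\Big\}.\tag{10}$$
Extending $J_i$ by zero on $\mathcal H_i^\perp$, we have for nonrandom $J$
$$E\Big\|\sum_iJ_iG\Big\|\le CN(J).\tag{11}$$
To see this, split the coordinates of $G$ in $\mathcal H_i$ into those with $j\le i$ and those with $j>i$. Each part is independent over $i$. Its contribution has the form $Y+Y^T$, where the $i$th column of $Y$ is the coordinate vector of its image under $J_i$, multiplied by a bounded diagonal matrix. Lemma 3 now gives (11).

Let $\xi'$ be an independent copy of $\xi$, and let $E'$ denote integration over $\xi'$ alone. Define
$$\Delta_a=\xi_a'-\xi_a,\qquad U_a(\alpha)z=\sum_{a'}(z^T\alpha_{a'})\Pi_{aa'},\qquad D_a=U_a(\xi)\Delta_a .$$
The map $U_a(\alpha)$ does not involve site $a$. Replacing $\xi_a$ by $\xi_a'$ changes $W$ into $W+D_a$.

For $a\in i$, the matrix $U_a(\alpha)z$ lies in $\mathcal H_i$. Its $j$th coordinate is $z^Tu_{aj}(\alpha)$, where
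$$u_{aj}(\alpha)=\sum_{a'\in j}\omega_{aa'}\alpha_{a'} .$$
Here $\omega_{aa'}=1/s_{ij}$ if $j\ne i$. If $j=i$, it is $2\kappa_i/s_{ii}$ for different observations and $0$ for the same observation. These weights are bounded by (C-ii). For $j\ne i$, the vector $u_{aj}(\alpha)$ is the same for all $a\in i$. We collect these $k-1$ vectors as the columns of $F_i(\alpha)$.

Put $\mathcal I_i=\frac14\sum_{a\in i}E(D_a\otimes D_a)$. Since $E(D_a\otimes D_a)=2\sum_{a'}\operatorname{tr}(\Omega_a\Omega_{a'})\Pi_{aa'}\otimes\Pi_{aa'}$, we have
$$\sum_i\mathcal I_i=E(W\otimes W)=\mathrm{Id}.\tag{12}$$

For a level $t>0$, define
$$q_a=\sum_j\Delta_a^TA_j\Delta_a,\quad \chi_a=1\{q_a\le t\},\quad \eta_a=-E'\{(1-\chi_a)\Delta_a\},\quad \zeta=\xi+\eta .$$
Exchanging $\xi_a$ and $\xi'_a$ shows that $\eta_a$ is centered. By Jensen's inequality, $\eta$ and $\zeta$ are admissible, with constants independent of $t$.

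Let $V_a=|D_a|^2+|U_a(\zeta)\Delta_a|^2$. Given $(\xi_a,\xi_a')$, this is a sum of $k$ independent terms, one for each group. By Lemma 1(ii), its conditional mean is at most $C_1q_a/2$, for some $C_1\ge1$ independent of $t$. Its conditional variance is at most $C\sum_j(\Delta_a^TA_j\Delta_a)^2$. On the event $\mathcal E_a=\{V_a>C_1q_a\}$, the variable $V_a$ is at most twice its deviation from the conditional mean. Using (6), we obtain
$$\sum_aE(V_a^21_{\mathcal E_a})\le C\sum_{a,j}\operatorname{tr}(\Omega_aA_j)^2\le C\varepsilon^2,\qquad \sum_aE(V_a^2)\le Ck\varepsilon^2.\tag{13}$$

We now choose the level. Put $\sigma_0=(C_1L)^{1/2}\delta$. For $\sigma\ge\sigma_0$, let
$$\gamma=\sigma_0/\sigma,\qquad t=\delta^2/\gamma;\qquad\text{thus}\qquad C_1Lt=\gamma\sigma^2,\qquad t\le\delta\sigma.\tag{14}$$
Since $E(q_a^2)\le C\delta^4$, Schwarz's inequality gives the first of the following bounds. The second follows from $1-\chi_a\le q_a/t$:
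$$E(q_a\Delta_a\Delta_a^T)\preceq C\delta^2\Omega_a,\qquad E\{(1-\chi_a)\Delta_a\Delta_a^T\}\preceq C\gamma\Omega_a.\tag{15}$$
Jensen's inequality and exchangeability, respectively, give
$$\operatorname{Cov}(\eta_a)\preceq C\gamma\Omega_a,\qquad E(\xi_a\eta_a^T)=\tfrac12E\{(1-\chi_a)\Delta_a\Delta_a^T\}.\tag{16}$$

For $\alpha,\beta\in\{\xi,\zeta\}$, put
$$\Theta_i(\alpha,\beta)=\sum_{a\in i}E'\big[\chi_a\{U_a(\alpha)\Delta_a\}\otimes\{U_a(\beta)\Delta_a\}\big],$$
$$\Lambda=\max_i\{\|\Theta_i(\xi,\xi)\|+\|\Theta_i(\zeta,\zeta)\|\}.$$

**Lemma 4** *For $\sigma\ge\sigma_0$, we have $E(\Lambda)\le C(1+\sigma)$ and*
$$E\,N\{\Theta(\zeta,\xi)-4\mathcal I\}\le C\{k\rho+\sqrt k\,\gamma+\varepsilon L(1+\sigma)\}.$$

*Proof* Let $\Phi_a=E'(\chi_a\Delta_a\Delta_a^T)$, $\bar\Phi_a=E(\Phi_a)$ and $B_i=\sum_{a\in i}\bar\Phi_a$. Then $O\preceq B_i\preceq2A_i$. The $(j,l)$ entry of $\Theta_i(\alpha,\beta)$ is $\sum_{a\in i}u_{aj}(\alpha)^T\Phi_au_{al}(\beta)$. Define $\bar\Theta_i$ by replacing $\Phi_a$ with $\bar\Phi_a$.

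*Step 1: the mean and the entries of $\bar\Theta_i$.* The matrix $E(\bar\Theta_i)$ is diagonal with bounded entries, and $\mathcal I_i$ is diagonal. The $j$th diagonal entry of $E\bar\Theta_i(\zeta,\xi)-4\mathcal I_i$ is
$$\sum_{a\in i,\,a'\in j}\omega_{aa'}^2\big[\operatorname{tr}\{\bar\Phi_aE(\xi_{a'}\eta_{a'}^T)\}-\operatorname{tr}\{(2\Omega_a-\bar\Phi_a)\Omega_{a'}\}\big].$$
By (15) and (16), its absolute value is at most $C\gamma$. Hence
$$N\{E\bar\Theta(\zeta,\xi)-4\mathcal I\}\le C\sqrt k\,\gamma.\tag{17}$$

The $\bar\Phi_a$ of one observation sum to $B_i/n_i$, and the weights depend on sites only through their observations. So every entry of $\bar\Theta_i$ has the form in Lemma 1(i) with $B=B_i$. By (8), its variance is at most $C(\rho^2+\theta^2)$.

Write $\bar\Theta_i-E\bar\Theta_i=O_i+O_i'$, where $O_i$ contains the entries $(j,l)$ with $i,j,l$ distinct. Since $O_i'$ has at most $3k$ nonzero entries,
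$$\sum_iE\|O_i'\|_F^2\le Ck^2(\rho^2+\theta^2).\tag{18}$$
By Lemma 1(iii), the entries of $O_i$ have fourth moments at most $C\rho^4$. Entries with disjoint index pairs are independent. Thus $\|O_i\|_F^2$ has mean at most $Ck^2\rho^2$ and variance at most $Ck^3\rho^4$. It follows that
$$E\max_i\|O_i\|_F^2\le Ck^2\rho^2+(Ck^4\rho^4)^{1/2}\le Ck^2\rho^2.\tag{19}$$
In particular, $E\max_i\|\bar\Theta_i\|\le C$. The same estimates with $A_i$ in place of $B_i$ give
$$E(\Lambda_0)\le C,\qquad\text{where }\Lambda_0=\max_{i}\max_{\alpha\in\{\xi,\zeta\}}\|F_i(\alpha)^TA_iF_i(\alpha)\|.\tag{20}$$

*Step 2: the spectral norm of $O_i$ for $(\alpha,\beta)=(\zeta,\xi)$.* Let $B\succeq O$ have rank at most $k$. Then $\operatorname{tr}(B\Omega_a)^2\le\min(k,m)\operatorname{tr}\{(B\Omega_a)^2\}$. Summing within each observation gives $\sum_{a\in l}\operatorname{tr}\{(B\Omega_a)^2\}\le\operatorname{tr}\{(BA_l)^2\}/n$. By Lemma 1(i),
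$$\operatorname{Var}(X_l^TBX_l)\le M'\operatorname{tr}\{(BA_l)^2\},\qquad M'=C\{1+\min(k,m)/n\}.\tag{21}$$

Apply (5), and condition on $I$ and on the groups in $I$. Let $F$ consist of the columns of $F_i(\zeta)$ indexed by $I$. The nonzero columns of $P_IO_iP_{I^c}$ are the independent vectors $F^TB_iX_l/s_{il}$, for $l\notin I\cup\{i\}$. Since $B_iA_lB_i\preceq4\rho^2A_i$, their covariance matrices have norm at most $s=C\rho^2\|F^TA_iF\|$.

By (21), Lemma 2 applies with this $s$ and $M'$. As $k\rho^2\le1$, we have $\rho^2\min(k,m)/n\le\theta^2$. With (20), we obtain
$$E\|O_i\|^2\le Ck(\rho^2+\theta^2).\tag{22}$$
Equations (17)–(19) and (22) give
$$E\,N\{\bar\Theta(\zeta,\xi)-4\mathcal I\}\le C(k\rho+\varepsilon+\sqrt k\,\gamma).\tag{23}$$

*Step 3: row and column $i$ of $\Theta_i-\bar\Theta_i$.* An entry is $\sum_{a\in i}f_a$, where $f_a=u_{aj}(\alpha)^T(\Phi_a-\bar\Phi_a)u_{al}(\beta)$. The variable $f_a$ is a sum of functions of at most three sites, and its integral over $\xi_a$ vanishes. Its Hoeffding components are therefore indexed by sets that contain $a$ and have size at most three. By orthogonality, Schwarz's inequality and Lemma 1(ii),
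$$E\Big(\sum_{a\in i}f_a\Big)^2\le3\sum_{a\in i}E(f_a^2)\le C\sum_{a\in i}\operatorname{tr}(\Omega_aA_j)\operatorname{tr}(\Omega_aA_l)\le C\theta^2 .$$
Over all $i$ there are at most $2k^2$ entries in these rows and columns. By (10), they contribute at most $C\varepsilon$ to $E\,N(\Theta-\bar\Theta)$.

*Step 4: the remaining block.* Put $y_a=F_i(\alpha)^T\Delta_a$ and $\tilde y_a=F_i(\beta)^T\Delta_a$. Given the groups other than $i$, this block is the sum of the independent matrices $E'(\chi_ay_a\tilde y_a^T)$, each conditionally centered. Split the integrand according to whether $\max(\|y_a\|^2,\|\tilde y_a\|^2)$ exceeds $C_1q_a$.

If it does, $\mathcal E_a$ occurs. By conditional independence and (13), the expected squared Frobenius norms of these parts sum over $i$ to at most $C\varepsilon^2$.

Call the other part $Y_i$. Its summands have norm at most $2C_1t$. By Jensen's inequality and the first bound in (15), the variance parameter in (F2) is at most $C\delta^2\max_\alpha\|F_i(\alpha)^TA_iF_i(\alpha)\|$. Applying (F2) conditionally and taking a union bound, we have for $x\ge1$
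$$P\Big\{\max_i\|Y_i\|>Cx(\delta\Lambda_0^{1/2}+t)\Big\}\le2k^2e^{-x}.$$
Schwarz's inequality and (20) yield $E\max_i\|Y_i\|\le CL(\delta+t)$.

By (10) and (14), Steps 3 and 4 give $E\,N(\Theta-\bar\Theta)\le C\varepsilon L(1+\sigma)$ for every pair $(\alpha,\beta)$. Together with (23), $E\max_i\|\bar\Theta_i\|\le C$ and $\varepsilon L\le1$, this proves both assertions. □

**Lemma 5** *For $\sigma\ge\sigma_0$, we have $E\|W(\eta,\eta)\|^2\le CL(k\gamma^2+\varepsilon)$.*

*Proof* By (16), each diagonal entry has second moment at most $C\gamma^2$. So the diagonal contributes at most $Ck\gamma^2$.

The other entries are $R_j^TR_l$, where $R_j=\sum_{a\in j}\eta_a$. Let $R=(R_1,\dots,R_k)$. The mean of $R^T\bar AR$ is diagonal with entries at most $C\gamma$. Bounding its fluctuation in the Frobenius norm by Lemma 1(i) and (8), we get
$$E\|R^T\bar AR\|\le C\gamma+C(k^2\gamma^2\rho^2+k\theta^2)^{1/2}\le C(\gamma+\delta).\tag{24}$$
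Lemma 1(i) also gives
$$E(R_j^TBR_j)^2\le C\Big\{\gamma^2\operatorname{tr}(BA_j)^2+\sum_{a\in j}\operatorname{tr}(B\Omega_a)^2\Big\}.$$
For $j\ne l$, apply this with $B=R_lR_l^T$, and then integrate over $R_l$ using the same inequality and (6). We obtain $E(R_j^TR_l)^4\le C(\gamma^4+\theta^2)$.

Given $R_l$, the sum $\sum_{j\ne l}(R_j^TR_l)^2$ has independent terms and mean at most $Ck\gamma R_l^T\bar AR_l$. Hence
$$E\max_l\sum_{j\ne l}(R_j^TR_l)^2\le Ck\gamma(\gamma+\delta)+C\{k^2(\gamma^4+\theta^2)\}^{1/2}\le C(k\gamma^2+\varepsilon),\tag{25}$$
where we used $k\gamma\delta\le k\gamma^2+\varepsilon^2$.

Now apply (5), and condition on $I$ and on the submatrix $R_I$ of columns indexed by $I$. The vectors $y_l=R_I^TR_l$, $l\notin I$, are independent. Their conditional covariance matrices sum to at most $Ck\gamma R_I^T\bar AR_I$. The result follows from (F3), applied to $y_ly_l^T$, together with (24) and (25). □

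### A.3 Proofs of the main results

*Proof of Theorem 4* Let $\mathcal W(W,G)$ be the infimum of $E\|W-G\|$ over all joint laws. It is attained, and it equals the supremum of $Ef(W)-Ef(G)$ over functions $f$ that are 1-Lipschitz for the spectral norm (Villani 2009, Theorems 4.1 and 5.10). An optimal joint law is realized by drawing $G$ from its conditional law given $W$. By (7), it suffices to bound $\mathcal W(W,G)$. By mollification, we may take $f$ smooth.

*Step 1: interpolation.* For the rest of this proof, let $G$ be independent of $(\xi,\xi')$, and put $Y_\sigma=W+\sigma G$. The derivative of $Y_\sigma/(1+\sigma^2)^{1/2}$ in $\sigma$ is $(G-\sigma W)/(1+\sigma^2)^{3/2}$. Differentiate $Ef\{Y_\sigma/(1+\sigma^2)^{1/2}\}$, condition on $Y_\sigma$, and integrate from $\sigma_0$ to $\infty$. This gives
$$\mathcal W(W,G)\le\sigma_0^2E\|W\|+\sigma_0E\|G\|+\int_{\sigma_0}^\infty\frac{E\|E(\sigma W-G\mid Y_\sigma)\|}{(1+\sigma^2)^{3/2}}\,d\sigma.\tag{26}$$
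Since $E\|W\|\le2k$ and $E\|G\|\le C\sqrt k$, the first two terms are at most $C\varepsilon L^{1/2}$.

*Step 2: an exact identity.* Fix $\sigma\ge\sigma_0$ and use the level (14). Put $H_a=\chi_aU_a(\zeta)\Delta_a$. Since $E'(\chi_a\Delta_a)=-(\xi_a-\eta_a)$, we have
$$\tfrac12\sum_aE'(H_a)=-W(\xi+\eta,\xi-\eta)=-W+W(\eta,\eta).\tag{27}$$
The use of $\zeta$ in $H_a$ thus cancels the terms linear in the large parts $\eta$.

Let
$$\psi(x)=1+\tanh(x/2),\qquad \ell_a=\frac{\langle D_a,G\rangle}{\sigma}-\frac{|D_a|^2}{2\sigma^2},\qquad \bar\psi_a=E_G\psi(\ell_a),$$
where $E_G$ integrates over $G$ alone. The number $\bar\psi_a$ is a function of $|D_a|$. Since $\tanh$ is odd and 1-Lipschitz,
$$|\bar\psi_a-1|\le|D_a|^2/(4\sigma^2).\tag{28}$$
Define
$$\Psi=\sigma W-G+\frac\sigma2\sum_aE'\Big[H_a1\{|D_a|\le\sigma\}\frac{\psi(\ell_a)}{\bar\psi_a}\Big].$$

Let $\varphi$ be the density of $\sigma G$. When $Y_\sigma=y$, we have $e^{\ell_a}=\varphi(y-W-D_a)/\varphi(y-W)$. Therefore
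$$\varphi(y-W)\psi(\ell_a)=\frac{2\varphi(y-W)\varphi(y-W-D_a)}{\varphi(y-W)+\varphi(y-W-D_a)} .$$
Exchanging $\xi_a$ and $\xi_a'$ preserves this expression and $|D_a|$, and changes the sign of $H_a$. So every term of the sum in $\Psi$ has conditional mean zero given $Y_\sigma$. Consequently,
$$E\|E(\sigma W-G\mid Y_\sigma)\|\le E\|\Psi\|.\tag{29}$$

*Step 3: the mean of $\Psi$ over $G$.* For scalar or vector functions $y_a$, Schwarz's inequality applied to each coordinate of $y_a$ gives
$$\Big\|\sum_{a\in i}E'(H_a\otimes y_a)\Big\|_F^2\le\Lambda\sum_{a\in i}E'(\chi_a|y_a|^2).\tag{30}$$
By (27),
$$E_G(\Psi)=\sigma W(\eta,\eta)-\frac\sigma2\sum_aE'[H_a1\{|D_a|>\sigma\}].$$
If $\chi_a=1$ and $|D_a|>\sigma$, then (14) gives $V_a>\sigma^2\ge C_1q_a$. By (13), the probabilities of these events sum to at most $C\varepsilon^2/\sigma^4$. Note that $|\sum_iB_i|^2\le2\sum_i|B_i|^2$ for $B_i\in\mathcal H_i$. Thus (30) and Lemmas 4 and 5 yield
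$$E\|E_G(\Psi)\|\le C\{\varepsilon L+\sigma(\varepsilon L)^{1/2}+(1+\sigma)\varepsilon/\sigma\}.\tag{31}$$

*Step 4: the fluctuation of $\Psi$ in $G$.* Put $\nu_a=1\{|D_a|\le\sigma\}\operatorname{sech}^2(\ell_a/2)/\bar\psi_a$. By (12), the derivative of $\Psi$ in $G$ is
$$\frac14\sum_i\{\Theta_i(\zeta,\xi)-4\mathcal I_i+J_i\},\qquad J_i=\sum_{a\in i}E'\{(\nu_a-1)H_a\otimes D_a\}.$$
Apply (F1) given $\xi$, and then (11) given $(\xi,G)$. We get
$$E\|\Psi-E_G(\Psi)\|\le C\,E\,N\{\Theta(\zeta,\xi)-4\mathcal I\}+C\,E\,N(J).\tag{32}$$

Terms with $D_a=0$ do not contribute to $J$. For the others, $g_a=\langle D_a,G\rangle/|D_a|$ is standard normal given $(\xi,\xi')$. From (28) and $1-\operatorname{sech}^2x\le x^2$, we have
$$|\nu_a-1|\le C\min\{1,(1+g_a^2)|D_a|^2/\sigma^2\}.\tag{33}$$
Split $J=J'+J''$ by inserting the indicators of $\mathcal A_a=\mathcal E_a^c\cap\{g_a^2\le4L\}$ and of its complement.

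On $\mathcal A_a\cap\{\chi_a=1\}$, equations (14) and (33) give $|\nu_a-1|\le C\gamma$. By Schwarz's inequality, $\|J_i'\|\le C\gamma\Lambda$. Hence $E\,N(J')\le C\sqrt k\,\gamma(1+\sigma)$.

For $J''$, use $\min(1,x)^2\le x$ and $E_G[(1+g_a^2)1\{g_a^2>4L\}]\le Ce^{-L}$. By (13) and (33),
$$\sum_aE\{(\nu_a-1)^2|D_a|^21_{\mathcal A_a^c}\}\le C\sigma^{-2}(\varepsilon^2+k\varepsilon^2e^{-L})\le C\varepsilon^2/\sigma^2 .$$
Equations (10) and (30) and Lemma 4 now give $E\,N(J'')\le C(1+\sigma)\varepsilon/\sigma$.

*Step 5: integration.* Since $\sqrt k\,\gamma=(C_1L)^{1/2}\varepsilon/\sigma$, equations (31) and (32), the bounds on $J$, and Lemma 4 show that
$$E\|\Psi\|\le C\{k\rho+\sigma(\varepsilon L)^{1/2}+(1+\sigma)(\varepsilon L+\varepsilon L^{1/2}/\sigma)\}.$$
As $\sigma_0\ge\theta$, the integral of $(1+\sigma)\sigma^{-1}(1+\sigma^2)^{-3/2}$ over $[\sigma_0,\infty)$ is at most $CL$. From (26) and (29),
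$$\mathcal W(W,G)\le C\{k\rho+(\varepsilon L)^{1/2}+\varepsilon L^{3/2}\}\le C\{k\rho+(\varepsilon L^{3/2})^{1/2}\}.\tag{34}$$
This proves (2). □

*Proof of Corollary 1* Since $L=\log(ek)+\log\{1/(k\theta)\}$, condition (3) implies $k\theta L^{3/2}\to0$. Under (C-ii), the result follows from Theorem 4.

Now let $k$ be bounded, and fix $u\in(0,1)$. Append to each $x_{is}$ a further $d$ independent centered normal coordinates of variance $(u/d)^{1/2}\|\Sigma_i\|_F$. Regard each as a new summand in (C-i). For large $d$, neither $\rho$ nor $\theta$ increases. The enlarged data satisfy (C-ii) with $v=u/2$. So their matrices satisfy $\mathcal W(\widetilde W,\widetilde G)\to0$ by (34).

We can write $(1+u)^{1/2}\widetilde W=W+W'$ and, in law, $(1+u)^{1/2}\widetilde G=G+G'$. Both $E\|W'\|_F^2$ and $E\|G'\|_F^2$ are at most $4k^2u$. Thus $\mathcal W(W,G)\le4k\sqrt u+o(1)$. Let $u\downarrow0$ and use (7). □

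*Proof of Theorem 5* We use the triangle statistic, as Bubeck et al. (2016) did for total variation. Let $W_0$ and $G_0$ be $W$ and $G$ with their diagonals set to zero. Then $\operatorname{tr}(W_0^3)$ is the sum of $W_{ij}W_{jl}W_{li}$ over distinct $i,j,l$. Since $|\operatorname{tr}(A_iA_jA_l)|\le\rho$,
$$E\operatorname{tr}(W_0^3)=k^3\tau+O(k^2\rho).$$

We bound the variance through the Hoeffding decomposition in $X_1,\dots,X_k$. For a set of indices, take the terms that contain it and condition on the corresponding $X_i$. The second moment of the result bounds that of the Hoeffding component.

For triples, integrating first over $X_l$ and using Lemma 1 gives
$$E(W_{ij}W_{jl}W_{li})^2\le C\,E\{W_{ij}^2(X_i^TA_lX_i)(X_j^TA_lX_j)\}\le C .$$
So triples contribute $O(k^3)$.

For a pair, the conditional mean is $6W_{ij}\sum_{l\ne i,j}X_i^TA_lX_j$. By Lemma 1(iii), its second moment is $O(k^2\rho^2)$. So pairs contribute $O(k^4\rho^2)$.

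For a single index, the conditional mean is
$$3X_i^T\Big\{(k\bar A-A_i)^2-\sum_{j\ne i}A_j^2\Big\}X_i .$$
Use $(k\bar A-A_i)^2\preceq2k^2\bar A^2+2A_i^2$ and Lemma 1(ii). The second moment is at most $C\{k^2\operatorname{tr}(\bar A^2A_i)+k\rho\}^2$. Since $\operatorname{tr}(\bar A^2A_i)\le\rho$ and $\sum_i\operatorname{tr}(\bar A^2A_i)=k\tau$, single indices contribute $O(k^5\rho\tau+k^3\rho^2)$.

It follows that
$$k^{-2}\operatorname{tr}(W_0^3)=k\tau+O_p\{k^{-1/2}+\rho+(\rho k\tau)^{1/2}\}=k\tau\{1+o_p(1)\}.$$
On the other hand, $k^{-2}\operatorname{tr}(G_0^3)=O_p(k^{-1/2})$.

Both $\|W_0\|_F^2$ and $\|G_0\|_F^2$ have mean at most $k^2$ and variance $O(k^3)$. So both are at most $2k^2$ with probability tending to one. On that event, for any coupling,
$$|\operatorname{tr}(W_0^3-G_0^3)|=|\operatorname{tr}\{(W_0-G_0)(W_0^2+W_0G_0+G_0^2)\}|\le6k^2\|W_0-G_0\|\le24k^2\mathcal D .$$
The last step uses $\|W_0-G_0\|\le2\|W-G\|$ and (7). The theorem follows. □

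*Proof of Corollary 2* By Hölder's inequality and (C-ii),
$$\tau\ge\operatorname{tr}(\bar A^2)^{3/2}p^{-1/2}\ge v^{3/2}p^{-1/2}.$$
If $k^2/p$ stays away from zero along a subsequence, then $k\to\infty$ and $k\tau$ stays away from zero along it. Theorem 5 then excludes $\mathcal D=o_p(1)$, which proves (i). Under the conditions of (ii), $k^2=o(p)$ implies (3), so Corollary 1 gives the converse. □

*Proof of Theorem 6* Divide the coordinates into $p/m$ blocks of size $m$. There are $k/\theta^2$ sites in total. Put $\pi=\theta^2/k$. Let $z_{ish}$ be a standard normal vector on the $h$th block, multiplied by an independent scalar $R\ge0$ with
$$R^2=1-\sqrt\pi+\pi^{-1/2}Y,\qquad Y\sim\operatorname{Bernoulli}(\pi).$$
Use independent copies at different sites. Then $E(R^2)=1$ and $E(R^4)\le2$. So $\Sigma_i=I_p$, and (C-i) holds with $M=6$.

With probability tending to $e^{-1}$, exactly one Bernoulli variable equals one. Condition on this event and on the site concerned, say in group $i$. All the $X_j$ are then independent and normal. With $\delta=\sqrt k\,\theta$,
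$$\sum_{j\ne i}W_{ij}^2\overset d=(1-\sqrt\pi)\Big\{(1-\sqrt\pi)\frac{\chi_p^2}{p}+\delta\frac{\chi_m^2}{m}\Big\}\chi_{k-1}^2 .$$
Here $\chi_m^2$ consists of $m$ of the terms of $\chi_p^2$, and $\chi^2_{k-1}$ is independent of both.

The Paley–Zygmund inequality gives $P(\chi_m^2/m\ge1/2)\ge1/12$. Since $\pi\le1/k$ and $k=O(p)$, on this event
$$\Big(\sum_{j\ne i}W_{ij}^2\Big)^{1/2}\ge\sqrt k+\tfrac15\sqrt k\min(\delta,1)-O_p(1).$$
By Gaussian concentration, with probability at least $1-1/k$, the off-diagonal part of every row of $G$ has norm at most $\sqrt k+2\sqrt{\log k}$.

The difference between corresponding row norms is at most $\|W-G\|\le2\mathcal D$. Finally, $\sqrt k\min(\delta,1)=\min(k\theta,\sqrt k)$ is of larger order than $\sqrt{\log k}$. So the probability in the theorem is at least $1/(12e)-o(1)$. □

*Proof of Corollary 3* A sum of independent centered variables with kurtosis at most $M\ge3$ again has kurtosis at most $M$. Conditioning on one difference and using Minkowski's inequality, we see that the i.i.d. variables (4) have mean $\operatorname{tr}(\Sigma_i\Sigma_j)$ and second moment at most $C\operatorname{tr}(\Sigma_i\Sigma_j)^2$.

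Let $d=\lceil2\log(ek)\rceil$ and $x\ge2e$. A batch mean has error exceeding $Cx(d/n)^{1/2}\operatorname{tr}(\Sigma_i\Sigma_j)$ with probability at most $x^{-2}$. For the median, this probability is at most $2^dx^{-d}$. A union bound over the pairs gives $k^2(2/x)^d\le2e/x$. Hence
$$|\widehat{\operatorname{tr}}_{ij}-\operatorname{tr}(\Sigma_i\Sigma_j)|\le e_*\operatorname{tr}(\Sigma_i\Sigma_j)\ \text{ for all }i\le j,\qquad e_*=O_p\{(d/n)^{1/2}\}=o_p(k^{-1/2}).\tag{35}$$
The coefficients in (1) are nonnegative, so $\sup_b|\widehat K(b)/K(b)-1|\le e_*$. Also, $\sup_b|Z(b)|/K(b)^{1/2}=O_p(\sqrt k)$, by the lower bound on $K(b)$ preceding (7). The result now follows from Corollary 1. □

*Proof of Corollary 4* Let $S=\sup_{b\in\mathcal B}|Z(b)|/K(b)^{1/2}$, and let $q_\alpha$ be its $(1-\alpha)$-quantile. Construct $\widehat Z$ by rescaling the entries of a copy $G^*$ of $G$ that is independent of the data. By (35), the changes in the entries are, given the data, independent centered normal variables with standard deviations at most $2e_*$. The spectral norm of the change is therefore $O_p(e_*\sqrt k)=o_p(1)$.

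Thus the supremum defining $\hat q_\alpha$ differs by $o_p(1)$ from a copy of $S$ independent of the data. For every small fixed $u>0$, with probability tending to one,
$$q_{\alpha+u}-x/2\le\hat q_\alpha\le q_{\alpha-u}+x/2 .$$
By Corollary 3, $\sup_{b\in\mathcal B}|Q(b)|/\widehat K(b)^{1/2}=S+o_p(1)$. Hence the first coverage probability is at least $P(S\le q_{\alpha+u})-o(1)\ge1-\alpha-u-o(1)$. The second is at most $P(S<q_{\alpha-u})+o(1)\le1-\alpha+u+o(1)$. Let $u\downarrow0$. □
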